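# Typical Sparse Binary Zero-Sum Games and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary zero-sum games with a unique Nash equilibrium of small support can be solved in sublinear time (Auger et al., 2014). We ask how many such games there are, and what most of them look like. Draw a game uniformly among the $K\times K$ binary games with a unique equilibrium of support at most $k$, where $k\to\infty$ and $k\le 35\ln K$. The model treats both players alike, yet the game is unfair: one player wins with probability tending to $1/\varphi=0.618\ldots$, where $\varphi$ is the golden ratio. This player puts mass $1/\varphi^2$ on a single action and spreads the rest evenly. We prove that this law has a sharp threshold at $k=(\ln K)/\gamma$, where $\gamma=\ln 2-(1+\varphi^{-2})\ln\varphi$, and that $\gamma$ also governs the number of sparse games. We then give a deterministic algorithm that solves almost every sparse game exactly in time $O(Kk^2\log K)$, for $k$ up to nearly $\log_2K$.

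**Keywords:** Sparsity, zero-sum matrix games, random games, large deviations.

## 1. Introduction

Small supports were used to accelerate bandit algorithms for matrix games in (Flory and Teytaud, 2011). For $K\times K$ binary games with a unique Nash equilibrium (NE) of support $k$, (Auger et al., 2014) obtains the exact NE in time $O(K\log K\cdot k^{3k})$, and raises the question of how common very sparse games are. For real payoffs, (Maiti et al., 2023) needs only $Kk^5\,\mathrm{polylog}\,K$ queries. That bound counts queries rather than time, and uses an auxiliary matrix indexed by all $k$-subsets.

Unconditioned random games are well understood (Cover, 1966; Jonasson, 2004; Roberts, 2006; Cosson and Massoulié, 2026). By (Zhou, 2026), a uniform binary game typically has a unique NE, supports of size $K/2+O(\sqrt K)$ and value $1/2+O(1/K)$, and small supports are exponentially rare. For skew-symmetric games, the law of the support is known exactly (Brandl, 2017). To our knowledge, the structure of a binary game conditioned to be sparse has not been studied.

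We show that this conditioning breaks the symmetry between the players, and that the value tends to $1/\varphi$ or $1/\varphi^2$ (Theorem 7). The constant comes from a balance between two rare events. Suppose the value is $v<1/2$. A new column upsets the equilibrium when its proportion of ones on the support falls to $v$. The cheapest protection against new rows turns out to be one almost unbeatable column, played with probability about $v$. A new row then upsets the equilibrium when its proportion of ones reaches $v/(1-v)$. The two deviations from $1/2$ are equal when $v/(1-v)=1-v$, that is, $v=1/\varphi^2$. The golden ratio also appears, through a different mechanism, in random win-lose game trees (Larsson and Babichenko, 2019).

Section 2 gives the model and the algorithm. Section 3 contains the proofs, and Section 4 discusses the results.

## 2. Sparse games and an algorithm

Section 2.1 recalls the framework. Section 2.2 defines the equilibrium shape that will turn out to be typical. Section 2.3 presents the algorithm.

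### 2.1. Matrix games and cores

A binary game is a matrix $M\in\{0,1\}^{K\times K}$, $K\ge2$. The row player maximizes $x^TMy$ and the column player minimizes it. The game is *$k$-sparse* if its NE is unique and both supports have size at most $k$. We write $f(K,k)$ for the proportion of $k$-sparse games among all $2^{K^2}$ binary games.

A *core* of order $m$ is an $m\times m$ binary matrix whose NE is unique and has full supports. The submatrix of a sparse game on its two supports is a core (Lemma 1), called the core of the game.

*Exchanging the players* means replacing $M_{ij}$ by $1-M_{ji}$. This preserves sparsity, swaps the two optimal strategies, and turns the value $v$ into $1-v$.

### 2.2. Golden games

Let $\varphi=(1+\sqrt5)/2$ and $g=\varphi^{-2}=0.381\ldots$, so that
$$\frac{g}{1-g}=1-g,\qquad \frac{1-2g}{1-g}=g. \tag{1}$$
A core of order $m$, with NE $(x,y)$ and value $v$, is *$\xi$-golden* if, possibly after exchanging the players, there is a column $j_0$ such that
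$$|v-g|\le\xi,\qquad \Big\|x-\frac{\mathbf 1}{m}\Big\|_1\le\xi,\qquad \Big\|y-g\,e_{j_0}-(1-g)\frac{\mathbf 1}{m}\Big\|_1\le\xi .$$
Here $\mathbf 1$ is the all-ones vector and $e_j$ is a coordinate vector. A sparse game is $\xi$-golden if its core is.

### 2.3. The rarest-pattern algorithm

Detecting relevant variables by their biases, after fixing those already found, is a standard idea in learning theory (Chow, 1961; Mossel et al., 2004). Alg. 1 applies it to both players in turn. The new point is that one of the two sides always shows a bias of order $1/\sqrt k$, however small the equilibrium probabilities are.

> **Algorithm 1** RAREST.
>
> **Input:** a $K\times K$ binary matrix $M$ and a bound $k$.
>
> Set $n=\lceil 2048\,k\ln K\rceil$, $\tau=1/(16\sqrt k)$ and $I_0=J_0=\emptyset$.
>
> Repeat the following two steps $2k$ times, stopping with failure if $|I_0|$ or $|J_0|$ exceeds $k$.
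>
> - *Row step.* Group the rows outside $I_0$ by their pattern on the columns $J_0$. Let $G$ be a smallest nonempty group. If $|G|<n$, add $G$ to $I_0$. Otherwise, add to $J_0$ every column whose mean over the first $n$ rows of $G$ is below $1/2-\tau$.
> - *Column step.* Do the same with the players exchanged.
>
> **Output:** an NE of the submatrix on $I_0\times J_0$, extended by zeros.

## 3. Analysis

Section 3.1 fixes notation. Section 3.2 expresses $f(K,k)$ as a sum over cores. Section 3.3 shows that the cores which best resist new actions are golden. Section 3.4 constructs and counts cores. Section 3.5 derives the main theorems, and Section 3.6 analyzes Alg. 1.

### 3.1. Terminology

For $t\in[0,1]$, let
$$D(t)=\ln2+t\ln t+(1-t)\ln(1-t),\qquad \gamma=D(g)=0.0281\ldots$$
The function $D$ is strictly convex and symmetric about $1/2$. Thus $D(t)<\gamma$ exactly when $g<t<1-g$. By Chernoff's bound, the mean of $m$ fair bits is at most $t\le1/2$ with probability at most $e^{-mD(t)}$, and symmetrically for $t\ge 1/2$.

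The symbol $\mathbb P$ refers to a uniform binary vector $z$ of the appropriate dimension. For a vector $u$, we write $u(T)=\sum_{j\in T}u_j$.

### 3.2. Weights of cores

The following lemma is classical (Bohnenblust et al., 1950).

**Lemma 1** *A binary game $M$ has a unique NE, with supports $I$ and $J$, if and only if $B=M_{I\times J}$ is a core whose NE $(x,y)$ and value $v$ satisfy*
$$x\cdot M_{I,j}>v\ \ (j\notin J),\qquad y\cdot M_{i,J}<v\ \ (i\notin I).$$

**Proof** Necessity is Corollary 3 and Lemma 4 of (Auger et al., 2014). Conversely, the inequalities make $(x,y)$ an NE of $M$. Being strict, they force all optimal strategies to be supported in $I$ and $J$. Such strategies are optimal in $B$, hence equal to $x$ and $y$. ■

A core satisfies $By=v\mathbf 1$ and $x^TB=v\mathbf 1^T$. Put
$$\lambda(B)=\mathbb P(x\cdot z>v)\;\mathbb P(y\cdot z<v).$$
The conditions of Lemma 1 concern disjoint sets of entries. Hence the proportion of games whose core is a given $B$ of order $m$ is
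$$\omega(B)=\binom Km^2\,2^{-m^2}\lambda(B)^{K-m}. \tag{2}$$
We call it the *weight* of $B$. Formulas of this type are standard for continuous payoffs; see (Zhou, 2026, Eq. (2.1)).

Define the *defect* $\delta(B)=1-2\lambda(B)$. It is invariant under exchanging the players. If $v\le1/2$, let
$$a=\mathbb P(x\cdot z\le v),\qquad b=\mathbb P(v\le y\cdot z\le 1-v).$$
Since $y\cdot z$ is symmetric about $1/2$, we have $\lambda(B)=(1-a)(1-b)/2$. Therefore
$$0<\max(a,b)\le\delta(B)\le a+b. \tag{3}$$

Let $\delta_k$ be the least defect of a core of order at most $k$. There are at most $2^{m^2}$ cores of order $m$. So, by Eq. (2), the cores of order at most $k$ and defect at least $d$ have total weight at most
$$kK^{2k}\,2^{k-K}(1-d)^{K-k}. \tag{4}$$
A single core of defect $\delta_k$ gives
$$f(K,k)\ge 2^{-k^2-K}(1-\delta_k)^K. \tag{5}$$

### 3.3. Cores with small defect

Let $u$ be a probability vector of dimension $k$. A coordinate is *heavy* if $u_j>k^{-1/2}$, and *light* otherwise. There are at most $\sqrt k$ heavy coordinates.

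Let $s$ be the total light mass. If $s>0$, let $\hat u$ be obtained by setting the heavy coordinates to zero and dividing by $s$. If $s=0$, put $\hat u=\mathbf 1/k$. The *irregularity* of $u$ is $\eta=\|\hat u-\mathbf 1/k\|_1\in[0,2]$. Define
$$D_\eta(\theta)=D(\theta)-\tfrac12\min(\theta,1-\theta)\,(\theta-\tfrac12)^2\eta^2 .$$
The next lemma is Cramér's change of measure, with an explicit gain for irregular weights.

**Lemma 2** *For every set $T$ of heavy coordinates and every $\theta\in(0,1)$,*
$$\mathbb P\big(|u\cdot z-u(T)-\theta s|\le k^{-1/4}\big)\ \ge\ \tfrac12\exp\big(-kD_\eta(\theta)-3\sqrt k\big).$$

**Proof** Let $U=\{j:\hat u_j>1/k\}$ and $\sigma=\mathbf 1_U-\hat u(U)\mathbf 1$. Then $|\sigma_j|\le1$, $\hat u\cdot\sigma=0$, and the mean of the $\sigma_j$ is $-\eta/2$. Put
$$\rho=\min(\theta,1-\theta),\qquad h=\tfrac12\rho\eta(\theta-\tfrac12),\qquad p_j=\theta+h\sigma_j .$$
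Each $p_j$ lies in $[\rho/2,1-\rho/2]$, where $D''\le4/\rho$. Also $D'(\theta)(\theta-\frac12)\ge4(\theta-\frac12)^2$. Taylor's formula gives
$$\frac1k\sum_jD(p_j)\le D(\theta)-\frac{h\eta}2D'(\theta)+\frac{2h^2}{\rho}\le D_\eta(\theta).$$

Now reset $p_j$ to $1$ on $T$ and to $0$ on the other heavy coordinates. This increases $\sum_jD(p_j)$ by at most $\sqrt k$. Let $Q$ be the law of independent bits with means $p_j$.

Under $Q$, the variable $u\cdot z$ has mean $u(T)+\theta s$ and variance at most $1/(4\sqrt k)$. The variable $\ln(2^kQ(z))$ has mean $\sum_jD(p_j)$. Its variance is at most $k$, because $p(1-p)\ln^2\frac p{1-p}\le1$. By Chebyshev's inequality, with $Q$-probability at least $1/2$, the event in the statement holds and $2^kQ(z)\le\exp(kD_\eta(\theta)+3\sqrt k)$. Summing over these $z$ proves the bound. ■

We use Lemma 2 in the following limit form. Suppose that, along a sequence with $k\to\infty$, the light mass tends to $s>0$, the irregularity to $\eta$, and $u(T)$ to $L$. Suppose also that $\ell_k\to\ell$ and $r_k\to r$, with $\ell<r$. Then, for $\theta\in(0,1)$,
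$$\ell\le L+\theta s\le r\quad\Longrightarrow\quad \mathbb P(\ell_k\le u\cdot z\le r_k)\ge e^{-(D_\eta(\theta)+o(1))k}. \tag{6}$$
For strict inequalities this is immediate. The endpoints follow by continuity in $\theta$.

**Lemma 3** *Consider a sequence of integers $k\to\infty$ and of cores $B$ of order $m\le k$, with $\delta(B)\le e^{-(\gamma-o(1))k}$. Then $m/k\to1$, the cores are $o(1)$-golden, and $\delta(B)=e^{-(\gamma+o(1))k}$.*

**Proof** Exchange the players if needed, so that the value $v_k$ is at most $1/2$. Pad $x$ and $y$ with zeros to dimension $k$; this does not change $a$ or $b$. It is enough to prove the claim along subsequences on which all the bounded quantities below converge.

Let $v=\lim v_k$. Let $s_x,\eta_x$ be the limiting light mass and irregularity of $x$, and $s,\eta$ those of $y$. By Eq. (3),
$$a,\ b\le e^{-(\gamma-o(1))k}. \tag{7}$$

*Step 1: the row player.* Assume $v>0$. With probability at least $2^{-\sqrt k-1}$, the vector $z$ vanishes on the heavy coordinates of $x$ and the light part of $x\cdot z$ is at most its mean. If $s_x<2v$, this gives $a\ge2^{-\sqrt k-1}$ for large $k$, contradicting Eq. (7). Hence $v\le v/s_x\le1/2$.

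Apply Eq. (6) to the interval $[0,v_k]$, with $T=\emptyset$ and $\theta=v/s_x$. With Eq. (7), this gives
$$\gamma\le D_{\eta_x}(v/s_x)\le D(v/s_x)\le D(v).$$
So $v\le g$, which is also true if $v=0$. Moreover, if $v=g$, then $s_x=1$, $\eta_x=0$ and $a\ge e^{-(\gamma+o(1))k}$.

*Step 2: a row of the core.* Let $H$ be the set of heavy coordinates of $y$, and $s_k=1-y(H)$. Since $x^TB=v_k\mathbf 1^T$,
$$\sum_ix_i\sum_{j\in H}B_{ij}y_j=v_k(1-s_k).$$
Each inner sum is at most $(By)_i=v_k$. Thus, for some row $i$, the set $T^*=\{j\in H:B_{ij}=1\}$ satisfies
$$v_k(1-s_k)\le y(T^*)\le v_k. \tag{8}$$

We claim that $s>0$. Otherwise $s_k\le1-2v_k$ for large $k$. With probability at least $2^{-\sqrt k-1}$, the vector $z$ agrees with $\mathbf 1_{T^*}$ on $H$ and the light part of $y\cdot z$ is at least $s_k/2$. In that event,
$$v_k\le v_k(1-s_k)+s_k/2\le y\cdot z\le v_k+s_k\le1-v_k .$$
This contradicts the bound on $b$ in Eq. (7).

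*Step 3: the value.* Let $L$ be the limit of $y(T)$ for some sets $T\subseteq H$, and put
$$\mathcal I_L=\Big[\frac{v-L}s,\ \frac{1-v-L}s\Big].$$
By Eqs. (6) and (7), $D_\eta(\theta)\ge\gamma$ for all $\theta\in\mathcal I_L\cap(0,1)$. In particular, $\mathcal I_L$ misses $(g,1-g)$. So it lies either in $(-\infty,g]$ or in $[1-g,\infty)$.

For $T=\emptyset$, the right end is at least $1-v>g$. Hence the left end $v/s$ is at least $1-g$.

For $T=T^*$, Eq. (8) shows that the left end is at most $v<1-g$. Hence the right end is at most $g$. Since $L\le v$, this gives $(1-2v)/s\le g$.

Together,
$$\frac{1-2v}{g}\le s\le\frac v{1-g}.$$
By Eq. (1), both bounds equal $1-g$ at $v=g$, and they are incompatible for $v<g$. Therefore $v=g$ and $s=1-g$. Now $1-g\in\mathcal I_0$, so $D_\eta(1-g)\ge\gamma$, which forces $\eta=0$.

*Step 4: a single heavy action.* We have $y(H)\to g$. Suppose that $\max_{j\in H}y_j$ has a limit smaller than $g$. Then some sets $T\subseteq H$ have limiting mass $L\in(0,g)$. Indeed, take the largest coordinate if its limit is positive, and otherwise collect coordinates until their mass reaches $g/2$.

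By Eq. (1), $\mathcal I_L$ then has left end below $1-g$ and right end above $g$. This contradicts Step 3. So one coordinate $j_0$ has mass tending to $g$.

We have shown that $\|y-ge_{j_0}-(1-g)\mathbf 1/k\|_1\to0$. By Step 1, $\|x-\mathbf 1/k\|_1\to0$ and $\delta(B)\ge a\ge e^{-(\gamma+o(1))k}$. Finally, $x$ has $k-m$ zero coordinates, so $m/k\to1$. ■

### 3.4. Number of cores

For $v\in[g,1/2)$, define
$$\kappa(v)=1-\frac{(1-v)^2}{v},\qquad F(v)=(1-v)D(v)+vD(\kappa(v)).$$
Note that $\kappa(g)=0$, and that $0<\kappa(v)<1/2$ for $v>g$.

Entropy estimates for binary matrices with prescribed row and column sums are well known (Barvinok, 2010). We need a crude one that also guarantees nonsingularity, and we prove it directly.

**Lemma 4** *Fix a rational $v=r/q\in(g,1/2)$, and let $m\to\infty$ through multiples of $q$. There are at least $2^{m^2}e^{-(F(v)+o(1))m^2}$ cores of order $m$ with defect at most $e^{-(D(v)-o(1))m}$.*

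**Proof** Write $\kappa=\kappa(v)$, and let $A$ be the set of the first $vm$ rows. Put
$$t=\lfloor(1-v)m/r\rfloor,\qquad d_1=rt,\qquad d_0=m-1-(q-r)t .$$
Then $d_1=(1-v)m+O(1)$, $d_0=\kappa m+O(1)$, and $vm\,d_0+(1-v)m\,d_1=vm(m-1)$.

We consider binary matrices $B=[\mathbf 1_A\mid X]$, where $X$ is $m\times(m-1)$ and has the following *target sums*: $vm$ in each column, $d_0$ in the rows of $A$, and $d_1$ in the other rows.

*Step 1: the defect.* Let $x$ be uniform, and let $y$ be proportional to $(d_1-d_0,1,\dots,1)$. Then $x^TB=v\mathbf 1^T$ and $By$ is constant, hence equal to $v\mathbf 1$. Both vectors are positive, so all optimal strategies satisfy the same equations. If $B$ is nonsingular, it is therefore a core.

Clearly $a\le e^{-mD(v)}$. With $S=z_2+\dots+z_m$, the event defining $b$ is
$$d_1\le(d_1-d_0)z_1+S\le m-1-d_0 .$$
It implies $S\ge d_1$ or $S\le m-1-d_1$. Chernoff's bound and Eq. (3) give the stated defect.

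*Step 2: nonsingularity.* Take the $m-2$ row pairs $(i,i+1)$ with $i\ne vm$, in increasing order. Match them with the $m-2$ column pairs $(j,j+1)$, $2\le j\le m-1$, taken in the order $j=2,4,6,\dots,3,5,7,\dots$ For large $m$, the resulting $2\times2$ *blocks* are disjoint. They occupy at most four cells in any row or column.

Suppose that every block of $B$ equals $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Switching the $l$-th block adds $\alpha_l\beta_l^T$ to $B$, where $\alpha_l=e_i-e_{i+1}$ and $\beta_l=e_j-e_{j+1}$. This keeps the matrix binary and preserves all sums.

The $\alpha_l$ form a basis of the orthogonal complement of $\{\mathbf 1_A,\mathbf 1-\mathbf 1_A\}$. So there is an invertible matrix $U$ with $U\alpha_l=e_l$ for all $l$, whose last two rows are these two vectors. Likewise, there is an invertible $V$ with $V\beta_l=e_l$, whose last two rows are $e_1$ and $\mathbf 1-e_1$. Then
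$$U\Big(B+\sum_lt_l\alpha_l\beta_l^T\Big)V^T=UBV^T+\mathrm{diag}(t_1,\dots,t_{m-2},0,0).$$
The determinant is multilinear in the $t_l$. The coefficient of $t_1\cdots t_{m-2}$ is
$$\det\begin{pmatrix}vm&vm\,d_0\\0&(1-v)m\,d_1\end{pmatrix}\ne0 .$$
A nonzero multilinear polynomial cannot vanish on all of $\{0,1\}^{m-2}$. Hence some set of switches makes $B$ nonsingular. Matrices that differ outside the blocks give different cores.

*Step 3: counting.* Let $\mathcal P$ be the polytope of matrices $X$ with entries in $[0,1]$, the target sums and the prescribed blocks. Its constraint matrix is totally unimodular, so its vertices are binary (Hoffman and Kruskal, 1956). It remains to count them.

Let $X_0$ have the prescribed blocks, and elsewhere the entry $\kappa$ in the rows of $A$ and $1-v$ in the other rows. Its sums are within $O(1)$ of the targets. Draw a binary matrix $R$ with independent entries of means $X_0$. With probability $1-o(1)$, all its sums are within $m^{2/3}$ of the targets. Each such outcome has probability $2^{-m^2}e^{(F(v)+o(1))m^2}$. So there are at least $2^{m^2}e^{-(F(v)+o(1))m^2}$ such outcomes.

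Fix one of them. Let $\mu=m^{-1/4}$ and $Y=(1-\mu)R+\mu X_0$. The row and column sums of $Y$ fall short of the targets by amounts $r_i,c_j=O(m^{2/3})$, with a common total $\Sigma$. The matrix with entries
$$\frac{r_i}{m-1}+\frac{c_j}m-\frac{\Sigma}{m(m-1)}$$
has exactly these sums. Setting its entries on the blocks to zero leaves errors that are smaller by a factor $O(1/m)$. Iterating gives a correction $E$ that vanishes on the blocks and has entries $O(m^{-1/3})$.

Outside the blocks, the entries of $Y$ lie in $[\mu\kappa,1-\mu v]$. Hence $Y+E\in\mathcal P$ for large $m$, at entrywise $\ell_1$ distance $O(m^{7/4})$ from $R$. Since $R$ is binary, this distance is an affine function on $\mathcal P$. So some vertex is also within $O(m^{7/4})$ of $R$. A Hamming ball of this radius has $e^{o(m^2)}$ points, and the count follows. ■

**Lemma 5** *For each $\epsilon>0$ there is $\xi>0$ such that, for large $m$, at most $2^{m^2}e^{-(F(g)-\epsilon)m^2}$ cores of order $m$ are $\xi$-golden.*

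**Proof** At the cost of a factor $2$, assume that no exchange of players is needed. Since $(x^TB)_{j_0}=v$, column $j_0$ has $(g+O(\xi))m$ ones. If row $i$ has $n_i$ ones, then $(By)_i=v$ gives
$$gB_{ij_0}+(1-g)n_i/m=g+O(\xi).$$
Thus $n_i/m=O(\xi)$ if $B_{ij_0}=1$, and $n_i/m=1-g+O(\xi)$ otherwise.

There are $e^{o(m^2)}$ choices for $j_0$, its column and the $n_i$. Row $i$ can then be chosen in at most $2^me^{-mD(n_i/m)}$ ways. We conclude by continuity of $D$, since $F(g)=gD(0)+(1-g)D(1-g)$. ■

### 3.5. Typical sparse games

We first count the sparse games.

**Theorem 6** *We have $\delta_k=e^{-(\gamma+o(1))k}$ as $k\to\infty$. Moreover, as $K\to\infty$:*

*a) for fixed $k\ge2$, $f(K,k)^{1/K}\to(1-\delta_k)/2$;*

*b) if $k/\ln K\to c\in(0,1/\gamma)$, then $f(K,k)=2^{-K}\exp(-K^{1-\gamma c+o(1)})$;*

*c) if $k\to\infty$ and $k=o(K)$, then $f(K,k)=2^{-K+o(K)}$.*

**Proof** Apply Lemma 4 with $m=k-O(1)$, and then let $v$ decrease to $g$. This gives $\delta_k\le e^{-(\gamma-o(1))k}$. Lemma 3, applied to cores of defect $\delta_k$, gives equality.

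Parts a) and b) follow from Eq. (5) and from Eq. (4) with $d=\delta_k$. For c), Eq. (2) gives $f(K,k)\le\sum_{m\le k}\binom Km^22^{m-K}=2^{-K+o(K)}$. The lower bound is Eq. (5) with $k$ replaced by $\min(k,\lfloor K^{1/3}\rfloor)$. ■

We can now prove the main result.

**Theorem 7** *Let $K\to\infty$ and $k=k(K)\to\infty$, with $k\le K$. Let $M$ be uniform among the $k$-sparse $K\times K$ binary games.*

*a) Suppose that $\limsup k/\ln K\le1/\gamma$. For every $\xi>0$, with probability tending to $1$, the game $M$ is $\xi$-golden and its supports have size at least $(1-\xi)k$. In particular, its value converges in law to the uniform distribution on $\{1/\varphi^2,\,1/\varphi\}$.*

*b) Suppose that $\liminf k/\ln K>1/\gamma$. Then there is $\xi>0$ such that $M$ is $\xi$-golden with probability tending to $0$.*

**Proof** a) Fix $\xi>0$. There is $\epsilon\in(0,\gamma)$ such that, for large $k$, every core of order at most $k$ and defect at most $d=e^{-(\gamma-\epsilon)k}$ has both stated properties. Otherwise, a diagonal sequence of counterexamples would contradict Lemma 3.

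By Theorem 6, $\delta_k=o(d)$. Dividing Eq. (4) by Eq. (5), the probability that the core of $M$ has defect above $d$ is at most
$$\exp\big(O(\ln^2K)-(1-o(1))Kd\big).$$
This tends to $0$, because $Kd\ge K^{\epsilon/\gamma-o(1)}$. The two limiting values are equally likely, since exchanging the players preserves the law of $M$.

b) Write $\Lambda=\ln K$, and consider
$$\Psi(v)=\frac2{D(v)}-\frac{F(v)}{D(v)^2}.$$
As $v$ decreases to $g$, we have $\kappa(v)\to0$, $\kappa'(v)\to g^{-2}-1>0$ and $D'(\kappa(v))\to-\infty$. All other terms of $\Psi'$ stay bounded, so $\Psi'(v)\to+\infty$.

We can therefore choose a rational $v>g$, and then $c>1/D(v)$, such that
$$c<\liminf k/\Lambda,\qquad \Psi^*:=2c-F(v)c^2>\Psi(g).$$
The cores of Lemma 4 of order $m=c\Lambda+O(1)$ have defect $o(1/K)$. Also $\binom Km^2=e^{(2c+o(1))\Lambda^2}$. By Eq. (2),
$$f(K,k)\ge2^{-K}\exp\big((\Psi^*-o(1))\Lambda^2\big). \tag{9}$$

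Now take a small $\epsilon>0$, and let $\xi$ be given by Lemma 5. By Theorem 6(b), the cores of order at most $(1/\gamma-\epsilon)\Lambda$ have total weight negligible compared with Eq. (9).

Consider an order $m=t\Lambda$ with $t>1/\gamma-\epsilon$. By Lemma 5 and $\lambda\le1/2$, the $\xi$-golden cores of this order have total weight at most
$$K^{2m}2^{m-K}e^{-(F(g)-\epsilon)m^2}\le2^{-K}\exp\Big(\big(2t-(F(g)-2\epsilon)t^2\big)\Lambda^2\Big).$$
We have $F(g)\ge g\ln2>2\gamma$. So, for small $\epsilon$, the coefficient of $\Lambda^2$ is decreasing in $t$ on this range. Its value at $t=1/\gamma-\epsilon$ tends to $\Psi(g)$ as $\epsilon\to0$. Fix $\epsilon$ so that this value is below $\Psi^*$. Summing over at most $K=e^{o(\Lambda^2)}$ orders and dividing by Eq. (9) completes the proof. ■

### 3.6. Application to exact solving

The last result holds separately for each core, golden or not. Time is measured on a random access machine with words of $O(\log K)$ bits.

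**Theorem 8** *Let $k\ge2$ and $K\ge2^{k+2}n$, with $n$ as in Alg. 1. The algorithm runs in time $O(Kk^2\log K)$. For every core $B$ of order at most $k$, it returns the exact NE of all but a proportion $8/K$ of the games with core $B$. It therefore solves all but a proportion $8/K$ of the $k$-sparse games.*

**Proof** Each step costs $O(Kk)$ for grouping by radix sort, and $O(Kn)$ for the means. The final solving takes time polynomial in $k$, hence $O(K)$. This gives the running time.

Fix $B$, of order $m$, and its position $I\times J$. Draw $M$ uniformly among the corresponding games, and let $W=\{w\in\{0,1\}^J:y\cdot w<v\}$. By Lemma 1, the rows outside $I$ are independent. Each is uniform on $W$ in the columns of $J$, and has independent fair bits elsewhere.

*Step 1: a good event.* For $J_0\subseteq J$ and $\pi\in\{0,1\}^{J_0}$, let $W_\pi$ be the set of $w\in W$ with pattern $\pi$ on $J_0$. If $W_\pi\ne\emptyset$, the expected number of rows outside $I$ with this pattern is
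$$\mu_\pi=(K-m)|W_\pi|/|W|\ge2n .$$
Let $p_{\pi,j}$ be the expected entry of such a row in column $j$. It equals $1/2$ for $j\notin J$. We require, whenever $W_\pi\neq\emptyset$, that:

- the number of these rows lies in $[0.9\mu_\pi,1.1\mu_\pi]$;
- over the first $n$ of them, the mean of each column $j$ is at distance less than $\tau/2$ from $p_{\pi,j}$.

By the bounds of Chernoff and Hoeffding, each of these $K+1$ conditions fails with probability at most $2K^{-4}$. There are at most $3^k\le K^2$ pairs $(J_0,\pi)$. We impose the same conditions with the players exchanged. All of them hold with probability at least $1-8/K$, and we assume so from now on.

*Step 2: no wrong action is added.* Suppose that $I_0\subseteq I$ and $J_0\subseteq J$. A group with $W_\pi=\emptyset$ consists of rows of $I$, so it has fewer than $n$ rows.

A group with $W_\pi\ne\emptyset$ contains at most $k$ rows of $I$. Its size therefore lies in $[0.9\mu_\pi,1.2\mu_\pi]$, and exceeds $n$. The rows of $I$ change the computed means by at most $k/n\le\tau/2$. So these means are at distance less than $\tau$ from the $p_{\pi,j}$.

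Hence the row step only adds elements of $I$ or of $J$. The same holds for the column step.

*Step 3: some action is added.* Let $I'=I\setminus I_0$ and $J'=J\setminus J_0$, not both empty. At least one of the following holds:
$$\exists i\in I':\ \sum_{j\in J'}(B_{ij}-\tfrac12)y_j\le0,\qquad\qquad\exists j\in J':\ \sum_{i\in I'}x_i(B_{ij}-\tfrac12)\ge0 .$$
This is clear if $I'$ or $J'$ is empty. Otherwise, it follows by considering the sign of $\sum_{I'\times J'}x_i(B_{ij}-\frac12)y_j$. By symmetry, assume the first alternative. We show that the row step makes progress.

This is immediate if the smallest group has fewer than $n$ rows. So suppose that all groups have at least $n$ rows. Let $\pi$ be the pattern of row $i$, and $\pi'$ that of the chosen group. Both $W_\pi$ and $W_{\pi'}$ are nonempty.

For uniform $w\in\{0,1\}^{J'}$, put $S=\sum_{j\in J'}y_j(w_j-\frac12)$. Row $i$ earns exactly $v$ against $y$. So $W_\pi$ corresponds to an event $\{S<\sigma\}$ with $\sigma\le0$, which has probability at most $1/2$. In particular $J'\neq\emptyset$. The chosen group is a smallest one, so $|W_{\pi'}|\le\frac{1.2}{0.9}|W_\pi|$. Thus $W_{\pi'}$ corresponds to an event $\mathcal E=\{S<\sigma'\}$ of probability at most $2/3$.

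By symmetry of $S$, we have $\mathbb E[S\mid S>0]=-\mathbb E[S\mid S<0]\ge\mathbb E|S|$. If $\sigma'\le0$, it follows that $\mathbb E[S\mid\mathcal E]\le-\mathbb E|S|$. If $\sigma'>0$, then
$$\mathbb E[S\mid\mathcal E]=-\frac{1-\mathbb P(\mathcal E)}{\mathbb P(\mathcal E)}\,\mathbb E[S\mid S\ge\sigma']\le-\tfrac12\mathbb E|S| .$$
The inequalities of Khintchine and Cauchy–Schwarz give $\mathbb E|S|\ge\sqrt{\mathbb ES^2/3}\ge y(J')/(4\sqrt k)$. In both cases, therefore,
$$\sum_{j\in J'}y_j\big(p_{\pi',j}-\tfrac12\big)\le-2\tau\,y(J').$$
Some $j\in J'$ thus has $p_{\pi',j}\le1/2-2\tau$, and it is added to $J_0$.

Every round adds an action until $I_0=I$ and $J_0=J$. So $2k$ rounds suffice. ■

## 4. Conclusion

Sparse binary games with growing support form a proportion $2^{-K+o(K)}$ of all binary games. Up to $k=(\ln K)/\gamma\approx35.5\ln K$, almost all of them have the same asymptotic equilibrium, described by the golden ratio. Beyond this threshold, that shape becomes rare.

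For $k\le\log_2K-2\log_2\log_2K-O(1)$, almost all of them can be solved exactly with $k^2$ in place of the factor $k^{3k}$ of (Auger et al., 2014). This is an average-case statement, and it does not improve their worst-case bound.

### Practical relevance

Theorem 7(a) covers the whole range $k\ll\log K/\log\log K$ targeted by (Auger et al., 2014), provided that $k\to\infty$. It says that the typical instance in this range has one overwhelming action. Indeed, orient the game so that its value is close to $g$. A row outside the support can then beat column $j_0$ only if it has $o(k)$ ones on the support. This happens with probability at most $2^{-k+o(k)}$. Column $j_0$ thus wins against almost every row, although it is played with probability only about $0.382$.

These results are asymptotic. Since $\gamma$ is small, we do not expect the limit to be visible at small sizes, and we have run no experiments.

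### Extensions

Uniqueness is essential to the golden law. Let $2\le k=o(\sqrt K)$, and consider all binary games having *some* NE with supports of size at most $k$. Almost all of them have value exactly $1/2$.

To see this, place a $2\times2$ identity matrix at a fixed position. It carries an NE of value $1/2$ if no column reads $00$ on its rows and no row reads $11$ on its columns. This already gives a proportion $\frac1{16}(9/16)^{K-2}$ of all games.

If instead the value is below $1/2$, then on some $k$ columns all rows lie in a halfspace containing at most half of the cube. Halfspaces cut out $2^{O(k^2)}$ subsets of the cube. So this has probability at most $K^k2^{O(k^2)-K}$, which is negligible. Values above $1/2$ are symmetric.

### Further work

Theorem 7(b) does not identify the typical game above the threshold, where the number of cores competes with their defect. It would also be interesting to treat biased entries, and to extend Theorem 8 to the whole golden range.
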